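\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\jh}{{j+\frac12}}

\title[A Sidewise Energy Proof for Piezoelectric Beams]{A Sidewise Energy Proof of Uniform Exponential Stability for Order-Reduced Magnetizable Piezoelectric Beams with Two Boundary Feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A magnetizable piezoelectric beam is described by two strongly coupled wave equations. Ayd{\i}n, \"Ozer, and Walterman showed that, when both boundary feedback gains are positive, its order-reduction Finite Difference model decays exponentially with explicit constants independent of the mesh size. We give a short, self-contained proof of this theorem with no loss in the constants. The proof uses no spatial multiplier, perturbed energy functional, or spectral information. It rests on a difference of squares: the energy densities at neighboring nodes differ by an exact time derivative, so the damping at the tip controls every node. Second-order convergence, uniform in time, follows for smooth solutions with bounded derivatives and exact initial data. The stability argument also extends to arbitrary meshes and to uniformly positive definite coefficients of bounded variation.
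\end{abstract}

\maketitle

\section{Introduction}

Piezoelectric beams convert mechanical strain into electric charge and back, and they serve as both actuators and sensors. When magnetic effects are retained, a beam carries mechanical and electromagnetic waves of very different speeds \cite{MO}. A reduced model intended for feedback design should damp both at a rate that survives mesh refinement.

Consider a beam of length $L$, clamped at $x=0$ and controlled at $x=L$. Let $\rho,\mu,\alpha,\beta,\gamma$ be positive material constants with $\alpha_1:=\alpha-\gamma^2\beta>0$, let $k_1,k_2>0$ be the feedback gains, and set
\[
\bm C_1=\begin{bmatrix}\rho&0\\0&\mu\end{bmatrix},\qquad
\bm C_2=\begin{bmatrix}\alpha&-\gamma\beta\\-\gamma\beta&\beta\end{bmatrix},\qquad
\bm C_3=\begin{bmatrix}k_1&0\\0&k_2\end{bmatrix}.
\]
Write $v$ for the longitudinal displacement, $p$ for the charge, and a dot for the time derivative. The vectors $u=(u^1,u^2)=(v_x,p_x)$ and $w=(w^1,w^2)=(\dot v,\dot p)$ satisfy
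\begin{equation}\label{pde}
\begin{cases}
\dot u=w_x,\qquad \bm C_1\dot w=\bm C_2u_x, & 0<x<L,\ t>0,\\
w(0,t)=0,\qquad \bm C_2u(L,t)=-\bm C_3w(L,t), & t\ge0.
\end{cases}
\end{equation}
The energy is $E(t)=\int_0^L\E(u,w)\,dx$. Its density $\E$ and the momentum density $m$ are
\begin{equation}\label{dens}
\E(u,w):=\tfrac12\left(\bm C_1w\cdot w+\bm C_2u\cdot u\right),\qquad m(u,w):=\bm C_1w\cdot u.
\end{equation}
The decay estimates involve the two constants
\begin{align}
\eta&:=\max\left(\sqrt{\frac{\rho}{\alpha_1}},\sqrt{\frac{\mu}{\beta}}\right)+\sqrt{\frac{\mu\gamma^2}{\alpha_1}},\label{eta}\\
\kappa&:=\max\left(\frac{\rho}{2k_1}+\frac{k_1}{\alpha_1},\ \frac{\mu}{2k_2}+\frac{(\alpha+\gamma^2\beta)k_2}{2\alpha_1\beta}\right).\label{kappa}
\end{align}

\subsection{Related Literature on the PDE Model}
The model and the limitations of a single boundary controller are studied in \cite{MO}. With two controllers, exponential stability was obtained in \cite{Ramos} through an observability inequality, and an explicit rate was derived in \cite{OAE} from a Lyapunov functional.

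Another classical tool in one space dimension is the \emph{sidewise energy estimate}, which exchanges the roles of $x$ and $t$. One integrates the energy density in time at a fixed point and compares the result with the corresponding integral at the damped end, letting the time window vary along characteristics. See \cite{CZ} for strings and \cite{VZLM} for port-Hamiltonian systems.

\subsection{Related Literature on Model Reductions}
Standard Finite Differences and Finite Elements lose uniform observability and uniform decay as the mesh is refined \cite{BIW,IZ}. For the piezoelectric beam, see \cite{OH,AOW}. Mixed Finite Elements \cite{BIW,CM06,Erv} and the order-reduction Finite Differences (ORFD) of Liu and Guo \cite{LG} avoid this defect. For the scalar wave equation the two schemes coincide in the interior. Ayd{\i}n \cite{Ayd} has recently characterized uniform observability for a class of scalar conservative schemes that contains them, by a propagation condition on one cell.

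The main theorem of Ayd{\i}n, \"Ozer, and Walterman \cite[Theorem 3.6]{AOW} is an explicit, mesh-independent decay estimate for the ORFD model of \eqref{pde}. Following \cite{LG}, they perturb the energy by a functional built from the multiplier $x$ and prove that the result is equivalent to the energy. They then differentiate it using a three-factor summation by parts formula and control the remainders. Mora and Morris \cite{MM} develop a matrix form of this method for port-Hamiltonian systems, including a piezoelectric beam. Baruah, Danumjaya, Kumar, and Pani \cite{BDKP} apply it to scalar equations with variable coefficients. In these last two works the multiplier imposes pointwise restrictions on the derivatives of the coefficients.

The closest precedent for our method is the work of Castro and Micu \cite{CM25}. They combine lateral (that is, sidewise) energy estimates with Fourier techniques to prove uniform observability of the mixed Finite Element scheme for a scalar wave equation with a potential. The idea of a discrete sidewise estimate is therefore not new. The last step of our proof, differentiating a tail integral of the energy, is also standard \cite[Chapter 8]{Kom}.

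\subsection{Our Contributions and Content}
We show that a sidewise estimate on a fixed time window, applied directly to the damped coupled system, proves \cite[Theorem 3.6]{AOW} with its explicit constants. On each cell, the time derivative of $m$ is exactly the difference quotient of $\E$. Summing this identity without weights compares any node with the tip, and convexity passes from the nodes to the discrete energy.

Section \ref{sec:main} contains the whole proof, which consists of two short lemmas and the proof of Theorem \ref{main}. It uses no result from the literature. Section \ref{sec:further} adds two applications that the proof does not depend on: convergence for smooth solutions with bounded derivatives, and uniform decay for uniformly positive definite coefficients of bounded variation on arbitrary meshes. Section \ref{sec:conc} concludes.

\section{Model Reduction by Order Reduction-based Finite Differences (ORFD)}\label{sec:main}

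Let $N\in\mathbb N$, $h=\frac{L}{N+1}$, and $x_j=jh$. For a grid function $z$, put $z_\jh=\frac12(z_j+z_{j+1})$. The ORFD model for $u_j,w_j\in C^1([0,\infty);\R^2)$, $j=0,\dots,N+1$, is
\begin{equation}\label{orfd}
\begin{cases}
h\,\dot u_\jh=w_{j+1}-w_j,\qquad h\,\bm C_1\dot w_\jh=\bm C_2(u_{j+1}-u_j), & j=0,\dots,N,\\
w_0=0,\qquad \bm C_2u_{N+1}=-\bm C_3w_{N+1}.
\end{cases}
\end{equation}
Complex solutions are covered by treating their real and imaginary parts separately. For an integer or half-integer index $\nu$, write $\E_\nu=\E(u_\nu,w_\nu)$ and $m_\nu=m(u_\nu,w_\nu)$. The discrete energy is
\[
E_h(t):=h\sum_{j=0}^N\E_\jh(t).
\]
This is the energy $E_h^{\rm ORFD}$ of \cite{AOW}, since
\begin{equation}\label{square}
\bm C_2u\cdot u=\alpha_1|u^1|^2+\beta|u^2-\gamma u^1|^2.
\end{equation}

\begin{lemma}\label{lem:cell}
Every solution of \eqref{orfd} satisfies
\[
\dot E_h=-\bm C_3w_{N+1}\cdot w_{N+1}\le0
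\qquad\text{and}\qquad
h\,\dot m_\jh=\E_{j+1}-\E_j,\quad j=0,\dots,N.
\]
\end{lemma}

\begin{proof}
By \eqref{orfd} and the symmetry of $\bm C_1$ and $\bm C_2$,
\begin{align}
h\,\dot\E_\jh&=w_\jh\cdot\bm C_2(u_{j+1}-u_j)+u_\jh\cdot\bm C_2(w_{j+1}-w_j)
=\bm C_2u_{j+1}\cdot w_{j+1}-\bm C_2u_j\cdot w_j,\label{cell1}\\
h\,\dot m_\jh&=u_\jh\cdot\bm C_2(u_{j+1}-u_j)+w_\jh\cdot\bm C_1(w_{j+1}-w_j)
=\E_{j+1}-\E_j.\label{cell2}
\end{align}
Sum \eqref{cell1} over $j$ and use the boundary conditions.
\end{proof}

\subsection{Exponential Stability by the Sidewise Energy Approach}
The constants $\eta$ and $\kappa$ enter only through two inequalities for vectors in the plane.

\begin{lemma}\label{lem:alg}
For all $u,w\in\R^2$ we have $|m(u,w)|\le\eta\,\E(u,w)$. If $\bm C_2u=-\bm C_3w$, then also $\E(u,w)\le\kappa\,\bm C_3w\cdot w$.
\end{lemma}

\begin{proof}
Write $\bm C_1^{1/2}u=\left(\sqrt\rho\,u^1,\sqrt\mu\,(u^2-\gamma u^1)\right)+\left(0,\gamma\sqrt\mu\,u^1\right)$. The triangle inequality and \eqref{square} give $|\bm C_1^{1/2}u|\le\eta\sqrt{\bm C_2u\cdot u}$. Hence
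\[
|m|\le\eta\sqrt{\bm C_1w\cdot w}\,\sqrt{\bm C_2u\cdot u}\le\eta\,\E.
\]
If $\bm C_2u=-\bm C_3w$, then $\beta(u^2-\gamma u^1)=-k_2w^2$ and $\alpha_1u^1=-k_1w^1-\gamma k_2w^2$. By \eqref{square} and $(a+b)^2\le2a^2+2b^2$,
\[
\bm C_2u\cdot u=\frac{|k_1w^1+\gamma k_2w^2|^2}{\alpha_1}+\frac{|k_2w^2|^2}{\beta}
\le\frac{2k_1^2}{\alpha_1}|w^1|^2+\frac{(\alpha+\gamma^2\beta)k_2^2}{\alpha_1\beta}|w^2|^2.
\]
Add $\rho|w^1|^2+\mu|w^2|^2$ and divide by two.
\end{proof}

\begin{theorem}[Exponential Stability]\label{main}
Let $k_1,k_2>0$, and let $\delta>0$ satisfy $\delta L\kappa\le1$ and $\delta L\eta<1$. For every $N$ and every solution of \eqref{orfd},
\begin{equation}\label{decay}
E_h(t)\le\frac{1+\delta L\eta}{1-\delta L\eta}\,\exp\left(-\frac{\delta t}{1+\delta L\eta}\right)E_h(0),\qquad t\ge0.
\end{equation}
In particular, \cite[Theorem 3.6]{AOW} holds: if
\begin{equation}\label{range}
0<\delta<\frac1{2L}\min\left(\frac1\eta,\ \frac{2k_1\alpha_1}{\alpha_1\rho+k_1^2},\ \frac{4k_2\beta\alpha_1}{2\alpha_1\beta\mu+(\alpha+\gamma^2\beta)k_2^2}\right),
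\end{equation}
then
\begin{equation}\label{old}
E_h(t)\le\frac{1+\delta L\eta}{1-\delta L\eta}\,e^{-\delta(1-\delta L\eta)t}E_h(0),\qquad t\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Summing \eqref{cell2} from the node $j$ to the tip gives
\begin{equation}\label{tele}
\E_j=\E_{N+1}-\frac{d}{dt}\Big(h\sum_{i=j}^Nm_{i+\frac12}\Big),\qquad j=0,\dots,N+1.
\end{equation}
By Lemmas \ref{lem:cell} and \ref{lem:alg}, $\E_{N+1}\le-\kappa\dot E_h$, and the quantity in parentheses has modulus at most $\eta E_h$. Thus, at every node and for $0\le s\le T$,
\begin{equation}\label{side}
\int_s^T\E_j\,dt\le\kappa\big(E_h(s)-E_h(T)\big)+\eta\big(E_h(s)+E_h(T)\big).
\end{equation}
Since $\E$ is convex, $\E_\jh\le\frac12(\E_j+\E_{j+1})$. Therefore $\int_s^TE_h\,dt$ is at most $L$ times the right side of \eqref{side}. Put $a=\delta L\eta$. As $\delta L\kappa\le1$ and $E_h(s)\ge E_h(T)$, we obtain
\[
G(s):=(1-a)E_h(T)+\delta\int_s^TE_h\,dt\le(1+a)E_h(s).
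\]
For fixed $T$ this says that $G'=-\delta E_h\le-\frac{\delta}{1+a}G$ on $[0,T]$. Hence
\[
(1-a)E_h(T)=G(T)\le e^{-\frac{\delta T}{1+a}}G(0)\le(1+a)\,e^{-\frac{\delta T}{1+a}}E_h(0),
\]
which is \eqref{decay}.

Finally, taking reciprocals in \eqref{range} gives
\[
\frac1{\delta L}>\max\left(2\eta,\ \frac{\rho}{k_1}+\frac{k_1}{\alpha_1},\ \frac{\mu}{k_2}+\frac{(\alpha+\gamma^2\beta)k_2}{2\alpha_1\beta}\right)\ge\max(\eta,\kappa).
\]
So \eqref{decay} applies, and \eqref{old} follows from $\frac1{1+a}\ge1-a$.
\end{proof}

\begin{remark}
We have read three misprints in \cite{AOW} as the proofs there require. The cell equations include $j=0$. The clamped condition is $w_0=0$, although one display has $u_0=0$. The left side of the decay estimate is $E_h$, although it is printed as $\dot E_h$. The last two are also covered as printed, since our proof uses the left end only through $\bm C_2u_0\cdot w_0=0$, and since $\dot E_h\le0$.
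\end{remark}

\begin{remark}
The density $m$ also appears in the auxiliary functional $h\sum_jx_\jh m_\jh$ of \cite{AOW}, which is the trapezoidal sum over $j$ of the parentheses in \eqref{tele}. Estimating one node at a time makes it unnecessary to form or differentiate this functional. The three-factor summation formula and its remainders come from the weight $x_\jh$, so they do not arise. Rates of the form in \eqref{decay} also occur in \cite{MM,BDKP}; we do not claim that this form is new or optimal.
\end{remark}

\section{Convergence and Nonuniform Beams}\label{sec:further}

\subsection{Convergence of the Solutions and of the Energy as \texorpdfstring{$h\to0$}{h->0}}
In \cite{AOW}, convergence is obtained from a second Lyapunov computation for the error. It can instead be deduced from Theorem \ref{main}.

Let $X_h$ be the space of grid functions $z_j=(u_j,w_j)$ satisfying the boundary conditions in \eqref{orfd}. Its dimension is $4(N+1)$. If all the averages $z_\jh$ of some $z\in X_h$ vanish, then $z_j=(-1)^jz_0$, and the boundary conditions give first $w=0$ and then $u=0$. The averages are therefore coordinates on $X_h$. It follows that $\|z\|_h^2:=h\sum_{j=0}^N\E(z_\jh)$ defines a norm, and that \eqref{orfd} is a linear ODE $\dot z=\mathcal A_hz$ on $X_h$. Fix $\delta$ as in Theorem \ref{main}. Then
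\begin{equation}\label{semi}
\|e^{t\mathcal A_h}\|_h\le\sqrt M\,e^{-\sigma t/2},\qquad M:=\frac{1+\delta L\eta}{1-\delta L\eta},\quad\sigma:=\frac{\delta}{1+\delta L\eta}.
\end{equation}

\begin{corollary}[Convergence]\label{conv}
Let $y=(u,w)\in C^1([0,\infty);C^2([0,L];\R^4))$ solve \eqref{pde}, with $y$, $y_x$, $y_{xx}$, and $\dot y_{xx}$ bounded on $[0,L]\times[0,\infty)$. Put $Y_j(t)=y(x_j,t)$, and let $z$ solve \eqref{orfd}. There is a constant $C$, independent of $h$, $t$, and $z$, such that
\[
\|Y(t)-z(t)\|_h\le\sqrt M\,e^{-\sigma t/2}\|Y(0)-z(0)\|_h+Ch^2,\qquad t\ge0.
\]
If $z(0)=Y(0)$, then also $\sup_{t\ge0}|E_h(t)-E(t)|\le Ch^2$.
\end{corollary}

\begin{proof}
We have $Y(t)\in X_h$. By \eqref{pde}, the residual $r=\dot Y-\mathcal A_hY$ has the averages
\[
r_\jh=\frac{\dot y(x_j,t)+\dot y(x_{j+1},t)}2-\frac1h\int_{x_j}^{x_{j+1}}\dot y(x,t)\,dx.
\]
This is the error of the trapezoidal rule, so $\|r(t)\|_h\le Dh^2$ with $D$ independent of $h$ and $t$. Duhamel's formula and \eqref{semi} give the first claim, with the constant $2\sqrt M D/\sigma$.

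Next, $Y_\jh=y(x_\jh,t)+O(h^2)$, so the midpoint rule gives $\|Y(t)\|_h^2=E(t)+O(h^2)$ uniformly in $t$. If $z(0)=Y(0)$, then
\[
\big|E_h-\|Y\|_h^2\big|\le\|Y-z\|_h\big(2\|Y\|_h+\|Y-z\|_h\big)=O(h^2)
\]
uniformly in $t$, and the second claim follows.
\end{proof}

\subsection{Variable Coefficients and Arbitrary Meshes}
The identities \eqref{cell1} and \eqref{cell2} involve a single cell, so the material and the mesh size may change from one cell to the next. Let $\bm C_1(x)$ and $\bm C_2(x)$ be symmetric positive definite, and put $\bm H(x)=\operatorname{diag}(\bm C_2(x)^{-1},\bm C_1(x))$. Take any mesh $0=x_0<\dots<x_{N+1}=L$, with $h_j=x_{j+1}-x_j$, and any points $\xi_j\in[x_j,x_{j+1}]$. The nodal unknowns are now $z_j=(f_j,w_j)$, where $f$ approximates $\bm C_2u$, and the scheme is
\begin{equation}\label{var}
\begin{cases}
h_j\bm C_2(\xi_j)^{-1}\dot f_\jh=w_{j+1}-w_j,\qquad h_j\bm C_1(\xi_j)\dot w_\jh=f_{j+1}-f_j, & j=0,\dots,N,\\
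w_0=0,\qquad f_{N+1}=-\bm C_3w_{N+1}.
\end{cases}
\end{equation}
Its energy is $E_h=\sum_{j=0}^Nh_j\E^{(j)}(z_\jh)$, where $\E^{(j)}(z)=\frac12\bm H(\xi_j)z\cdot z$.

\begin{theorem}[Nonuniform Beams]\label{bv}
Let $k_1,k_2>0$. Suppose that $c_0\bm I\le\bm H(x)\le c_1\bm I$ on $[0,L]$ with $c_0>0$, and that $\bm H$ has finite total variation $V$ in the spectral norm. Set
\[
\tilde L=Le^{V/c_0},\qquad\tilde\eta=c_1,\qquad\tilde\kappa=\frac{c_1}2\max_{i=1,2}\Big(k_i+\frac1{k_i}\Big).
\]
If $\delta>0$, $\delta\tilde L\tilde\kappa\le1$, and $\delta\tilde L\tilde\eta<1$, then on every mesh all solutions of \eqref{var} satisfy \eqref{decay} with $\tilde L\tilde\eta$ in place of $L\eta$.
\end{theorem}

\begin{proof}
On cell $j$, the identities \eqref{cell1} and \eqref{cell2} hold with the width and the coefficients of that cell and with $u=\bm C_2(\xi_j)^{-1}f$. The fluxes $f_j\cdot w_j$ telescope, so $\dot E_h=-\bm C_3w_{N+1}\cdot w_{N+1}$. In place of Lemma \ref{lem:alg} we have
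\[
|m|\le\tfrac12|\bm H(\xi_j)z|^2\le\tilde\eta\,\E^{(j)}(z),\qquad
\E^{(N)}(z_{N+1})\le\tfrac{c_1}2|z_{N+1}|^2\le-\tilde\kappa\dot E_h.
\]
For $j<N$ we also have $\E^{(j)}\le q_j\E^{(j+1)}$, where $q_j=1+\|\bm H(\xi_{j+1})-\bm H(\xi_j)\|/c_0$. These factors satisfy $q_j\ge1$ and $\prod_jq_j\le e^{V/c_0}$. For $0\le s\le T$, put
\[
I_j=\max_{i\in\{j,j+1\}}\int_s^T\E^{(j)}(z_i)\,dt,\qquad
b_j=\tilde\eta\,h_j\Big(\E^{(j)}\big(z_\jh(s)\big)+\E^{(j)}\big(z_\jh(T)\big)\Big).
\]
Integrating \eqref{cell2} gives $I_j\le\int_s^T\E^{(j)}(z_{j+1})\,dt+b_j$. Thus $I_j\le q_jI_{j+1}+b_j$ for $j<N$, and $I_N\le\tilde\kappa(E_h(s)-E_h(T))+b_N$. Iterating from the tip,
\[
I_j\le e^{V/c_0}\Big(\tilde\kappa\big(E_h(s)-E_h(T)\big)+\tilde\eta\big(E_h(s)+E_h(T)\big)\Big),\qquad j=0,\dots,N.
\]
By convexity, $\int_s^TE_h\,dt\le L\max_jI_j$. The argument with the function $G$ in the proof of Theorem \ref{main} now applies with $a=\delta\tilde L\tilde\eta$.
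\end{proof}

No restriction on the sign or size of the derivatives of the coefficients is needed here, in contrast with \cite[Assumption 1]{MM} and \cite{BDKP}. The latter work also treats internal damping and time discretization, which Theorem \ref{bv} does not.

\section{Conclusions \& Future Work}\label{sec:conc}
With both feedback gains positive, the uniform exponential stability of the ORFD model follows from two exact identities on a cell. The first shows that energy leaves only through the tip. The second shows that the time-integrated energy density at any node equals that at the tip, up to terms bounded by the initial and final energies. Together they give the theorem of \cite{AOW} with no loss in its constants.

We have not determined the best mesh-independent decay rate. It would also be useful to know whether comparable cell identities exist for order-reduced models of multilayer beams, in which wave and bending equations are coupled through shear.

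\end{document}
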